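# A Two-Thirds Law for Uncertain Transition Probabilities with Hidden States and Observed Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the loss caused by estimated transition probabilities in finite Markov decision processes whose states are hidden and whose rewards, in $[0,1]$, are observed. Let $k$ bound the total variation error, and let $D\ge1$ bound the span of the estimated optimal value function over all state distributions. We construct a policy whose loss over $T$ stages is at most $4D+25(kD)^{2/3}T$, with a corresponding bound under discounting. No mixing or filter stability is assumed, and the bound does not depend on the number of states. An undiscounted example with nonstationary errors shows that this order is optimal for small $kD$ and long horizons. Conventional dynamic programming can lose order $\min\{kT^2,T\}$ even when $D=2$. When $k$ is unknown, the undiscounted rate can be retained at an additional loss of order $\sqrt{DT}$, and this term is unavoidable.**

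## I. INTRODUCTION

A controller that plans with estimated transition probabilities often cannot see the state either. Machines wear internally, and inventory records drift away from actual stock. These two difficulties reinforce each other. If the state is visible, an unexpected transition is noticed at once. If it is hidden, the controller interprets its observations through the incorrect model, and a single unexpected transition can mislead it for the rest of the horizon.

For visible states, Mastin and Jaillet [1] show that dynamic programming with total variation error $k$ loses at most order $kT^2$ over $T$ stages, and they give a tight example. Related bounds are known as simulation lemmas [2], [3]. The conclusion of [1] suggests looking for better bounds in problems with structure. A basic form of structure is the ability to recover: if the estimated values of any two states differ by at most $D$, a standard Bellman residual argument reduces the loss to order $kDT$. Average cost robustness under ergodicity conditions is studied in [4].

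For hidden states, Kara and Yüksel [5] prove a bound of order $k/(1-\alpha)^2$ with discount factor $\alpha$, which is again quadratic in the horizon. The closest work is that of Demirci, Kara, and Yüksel [6], who also obtain explicit average cost bounds. These rely on regularity and contraction conditions for the filter, which can fail when a machine simply keeps its hidden condition until it is repaired.

This paper determines the worst-case loss when only the ability to recover is assumed and rewards are observed. The parameter $D$ is now the span of the estimated value function over state distributions. Its boundedness is a classical condition in undiscounted control with hidden states [7]. We show that the best achievable loss per stage has order $(kD)^{2/3}$ for small $kD$ and long horizons, where, as in [1], the true probabilities may vary with time. Conventional dynamic programming gains nothing from small $D$ in the worst case. Our policy compares its rewards with a precomputed quota and discards its history when the two separate. As a consequence, we also obtain upper and lower bounds on the sensitivity of the long-run value for every finite stationary model with observed rewards.

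Several ingredients have earlier sources. Restarting at fixed intervals gives a loss per stage of order $\sqrt{kD}$; this is the familiar tradeoff of inspection models [8], and we regard it as the baseline. Monitoring cumulative sums is due to Page [9], and our example is a machine replacement problem in the tradition of [10]. Restarts triggered by reward tests are used in nonstationary learning [11]. Tuning a parameter by the cumulative reward, as we do for unknown $k$, follows Mertens and Neyman [12]. Lemma 2 is related to total variance bounds for visible states [13]. Our contribution is the general exponent $2/3$, its optimality, and the exact order of the cost of not knowing $k$.

Section II defines the model, Section III derives the loss bounds, and Section IV gives the matching examples.

## II. MARKOV DECISION PROCESSES WITH HIDDEN STATES

At stage $t=0,\ldots,T-1$, the system is in a hidden state $S_t$ and the controller selects an action $x_t$. The next state, an observation, and a reward $R_t\in[0,1]$ are then drawn from
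$$\mathbb P_t(S_{t+1},O_t,R_t\mid S_t,x_t).$$
The controller sees $O_t$ and $R_t$. All of these variables take finitely many values, and the initial state is fixed. A *policy started at stage $t$* is a possibly randomized rule that selects actions using what it has seen since stage $t$.

The discount factor is $\alpha\in(0,1]$, and $T=\infty$ is allowed if $\alpha<1$. We represent discounting by an independent horizon $N\le T$, with $\Pr(N>t)=\alpha^t$ for $t<T$. Stage $t$ is played if $t<N$. The value of a policy $\pi$ and the effective horizon are
$$V^\pi=\mathbb E\sum_{t<N}R_t,\qquad H=\mathbb EN=\sum_{t<T}\alpha^t .$$
The loss of $\pi$ is $\mathcal L=V^*-V^\pi$, where $V^*=\sup_{\pi'}V^{\pi'}$. Thus the optimal policy knows the true probabilities, but it does not see the state.

The controller has estimates $\hat{\mathbb P}_t$. We assume that for all states and actions,
$$\big\|\mathbb P_t(\cdot\mid s,x)-\hat{\mathbb P}_t(\cdot\mid s,x)\big\|_{\rm TV}\le k_t,\qquad \sum_{t<T}\alpha^tk_t\le kH, \tag{1}$$
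where total variation is half the $L_1$ distance. The uniform bound $k_t=k$ of [1] is a special case.

Hats indicate the estimated model. Let $\hat V_t^\pi(b)$ be the value of a policy started at stage $t$ with state distribution $b$, conditional on $N>t$, and let $\hat V_t(b)=\sup_\pi\hat V^\pi_t(b)$. Define
$$v_t=\max_b\hat V_t(b),\qquad w_t=\min_b\hat V_t(b).$$
We call $\sup_t(v_t-w_t)$ the *recovery cost*, and we let $D\ge1$ be any upper bound on it. It depends only on the estimated model. For example, if a repair lasting $n$ stages always restores the best state, we may take $D=n$. As in [1], we assume that the estimated model can be solved exactly, and we make no claim about computation time.

## III. UNCERTAINTY IN HIDDEN TRANSITIONS

We first find a quota for each stage that can be met in expectation without knowing the state, and that no policy can exceed by more than $D$ in total.

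*Lemma 1:* There are numbers $u_t$, with $u_T=0$ if $T$ is finite, and policies $\rho_t$ started at stage $t$, such that
$$g_t:=u_t-\alpha u_{t+1}\in[0,1]$$
and, for every state $s$ and distribution $b$,
$$\hat V_t^{\rho_t}(s)\ge u_t,\qquad u_t\le\hat V_t(b)\le u_t+D. \tag{2}$$

*Proof:* The vectors $(\hat V_t^\pi(s))_s$ form a compact convex set, and $\hat V_t^\pi(b)$ is linear in $b$. The minimax theorem therefore gives a policy $\rho_t$ with value at least $w_t$ from every state. Since rewards lie in $[0,1]$, we have $w_t\ge\alpha w_{t+1}$ and $v_t\le1+\alpha v_{t+1}$. Define
$$u_t=\min\{w_t,\ 1+\alpha u_{t+1}\},$$
taking the unique bounded solution if $T=\infty$. Then $u_t\le w_t$ and $g_t\le 1$. Also $g_t\ge0$, because $w_t\ge\alpha u_{t+1}$. Finally,
$$v_t-u_t\le\max\{D,\ \alpha(v_{t+1}-u_{t+1})\}.$$
This gives $v_t-u_t\le D$, by induction for finite $T$ and by taking the supremum over $t$ otherwise. ∎

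Fix a starting stage $t$ and a *width* $B\ge10D$. The *surplus* at time $n\ge t$ is
$$Z_n=\sum_{j=t}^{n-1}(R_j-g_j).$$
The *epoch* starting at $t$ ends at the first time $\sigma>t$ for which
$$|Z_\sigma|\ge B,\quad\text{or}\quad \sigma-t\ge B^2/D,\quad\text{or}\quad\sigma=N. \tag{3}$$
Write $Z=Z_\sigma$ and $\lambda=\sigma-t$, and let $I$ be the indicator of $\sigma=N$. We always have $|Z|\le B+1$ and $\lambda\le B^2/D+1$.

**Algorithm 1** Monitored Restart

1. Set $t=0$.
2. Select a width $B$. Start $\rho_t$ with an empty history and fresh randomization.
3. Follow $\rho_t$ until the time $\sigma$ in (3).
4. If $\sigma<N$, set $t=\sigma$ and return to step 2.

Each restart costs at most $D$ in the estimated model. We will show that a typical epoch lasts order $B^2/D$ stages, and that each erroneous transition costs at most order $B$. The loss per stage is then of order $(D/B)^2+kB$. The next three lemmas also cover arbitrary policies, because we must limit what the optimal policy gains from the errors.

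*Lemma 2:* In the estimated model, every policy started at stage $t$ from any state satisfies $\hat{\mathbb E}Z\le D$ and
$$\hat{\mathbb E}[Z^2+2BZ]\le2(B+1)D+3D\,\hat{\mathbb E}\lambda. \tag{4}$$
The policy $\rho_t$ also satisfies $\hat{\mathbb E}Z\ge-D$.

*Proof:* Let $\mathcal F_n$ record the starting state, the randomization of the policy, the observations and rewards of stages $t,\ldots,n-1$, and whether $N>n$. Let $b_n$ be the distribution of $S_n$ given $\mathcal F_n$. Put $h_n=\hat V_n(b_n)-u_n$ for $n<N$, and $h_N=0$. By (2), $0\le h_n\le D$. With $\xi_n=R_n-g_n\in[-1,1]$, the Bellman inequality gives
$$\hat{\mathbb E}[\xi_n+h_{n+1}-h_n\mid\mathcal F_n]\le0,\qquad n<N. \tag{5}$$
Thus $Z_n+h_n$, stopped at $N$, is a supermartingale with bounded increments. Optional stopping gives $\hat{\mathbb E}Z\le h_t\le D$. For $\rho_t$, it also gives
$$0\le\hat V_t^{\rho_t}(S_t)-u_t=\hat{\mathbb E}Z_N\le\hat{\mathbb E}[Z+h_\sigma]\le\hat{\mathbb E}Z+D .$$

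To prove (4), let $Y_n=(Z_n+B)^2+2(Z_n+B)h_n$. Then
$$Y_{n+1}-Y_n=2(Z_n+B)(\xi_n+h_{n+1}-h_n)+\xi_n^2+2\xi_nh_{n+1}.$$
For $n<\sigma$ we have $Z_n+B>0$. By (5), the conditional mean of this difference is at most $1+2D\le3D$. Hence
$$\hat{\mathbb E}Y_\sigma\le B^2+2BD+3D\,\hat{\mathbb E}\lambda .$$
Since $Z+B\ge-1$, we have $Y_\sigma\ge(Z+B)^2-2D$, and (4) follows. ∎

We now assign to the epoch the charges
$$\hat C=2DI+8(D/B)^2\lambda,\qquad C=\hat C+4BK,\qquad K=\sum_{n=t}^{\sigma-1}k_n. \tag{6}$$

*Lemma 3:* In the setting of Lemma 2, every policy satisfies $\hat{\mathbb E}Z\le\hat{\mathbb E}\hat C$. The policy $\rho_t$ also satisfies $-\hat{\mathbb E}Z\le\hat{\mathbb E}\hat C$ and $D\le\hat{\mathbb E}\hat C$.

*Proof:* Suppose that $\hat{\mathbb E}Z\ge-D$. Then (4) and $B\ge10D\ge10$ give
$$\hat{\mathbb E}Z^2\le(4B+2)D+3D\,\hat{\mathbb E}\lambda\le B^2/2+3D\,\hat{\mathbb E}\lambda .$$
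By (3), $B^2(1-I)\le Z^2+D\lambda$. Therefore
$$B^2/2\le B^2\,\hat{\mathbb E}I+4D\,\hat{\mathbb E}\lambda,$$
which is equivalent to $D\le\hat{\mathbb E}\hat C$. Since $|\hat{\mathbb E}Z|\le D$, all three inequalities hold. This case includes $\rho_t$. If instead $\hat{\mathbb E}Z<-D$, the first inequality is immediate. ∎

*Lemma 4:* In the true model, every policy started at stage $t$ from any state satisfies $\mathbb EZ\le\mathbb EC$. The policy $\rho_t$ also satisfies $-\mathbb EZ\le\mathbb EC$ and $D\le\mathbb EC$.

*Proof:* Run the true and estimated systems from the same state, with the same policy randomization and the same $N$. While their histories agree, couple their next outcomes maximally. The probability that they first disagree at a stage $n$ of the true epoch is at most $k_n\Pr(n<\sigma)$. The two epochs therefore differ with probability at most $\mathbb EK$.

We have $|Z|\le1.1B$ and $0\le\hat C\le10.08D\le1.1B$. Hence each of
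$$Z-\hat C,\qquad -Z-\hat C,\qquad D-\hat C$$
takes values in an interval of length at most $4B$. Its true expectation exceeds its estimated expectation by at most $4B\,\mathbb EK$. Lemma 3 completes the proof. ∎

When $k$ is unknown, we let the width shrink as the rewards move away from the quota. For $\alpha=1$, let $z=\sum_{j<t}(R_j-g_j)$ be the total surplus at the start of an epoch, and set
$$z_0=12\sqrt{DT},\qquad y=\sqrt{z^2+z_0^2},\qquad B=12D\sqrt{T/y}. \tag{7}$$

*Lemma 5:* Let $\alpha=1$ and $T\ge144D$. The widths (7) satisfy $B\ge10D$, and under (1), Algorithm 1 with these widths satisfies
$$\mathbb E\Big|\sum_{t<T}R_t-u_0\Big|\le20\sqrt{DT}+39(kD)^{2/3}T .$$

The Appendix contains the proof. The loss bounds now follow by summing over epochs.

*Theorem 1:* Let $k>0$, and let the estimated model have recovery cost at most $D$, where $D\ge1$. There is a policy such that, for every true model satisfying (1),
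$$\mathcal L\le4D+25(kD)^{2/3}H. \tag{8}$$
The optimal values of any two such models also differ by at most the right side of (8). Here $H=T$ in the undiscounted case, and $H\le1/(1-\alpha)$ in the finite and infinite horizon discounted cases.

*Proof:* If $kD>1/125$, the right side exceeds $H$ and there is nothing to prove. Otherwise use Algorithm 1 with the constant width $B=2D(kD)^{-1/3}\ge10D$.

Divide the trajectory of any policy into consecutive epochs of this width. Their lengths sum to $N$, and exactly one has $I=1$. By (1) and (6), the expected sum of the charges $C$ is at most
$$\Lambda=2D+8(D/B)^2H+4BkH=2D+10(kD)^{2/3}H .$$
Conditional on the complete past, the continuation of a policy is a policy started from a known state, so Lemma 4 applies to every epoch. The expected sum of the surpluses is $V^\pi-u_0$. Summation over epochs is justified because there are at most $N$ of them and $\mathbb EN<\infty$. We obtain
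$$V^*\le u_0+\Lambda. \tag{9}$$
Algorithm 1 uses $\rho_t$ in each epoch, so its value is at least $u_0-\Lambda$. Its loss is at most $2\Lambda$, and every optimal value lies in $[u_0-\Lambda,u_0+\Lambda]$. ∎

*Theorem 2:* For an undiscounted $T$-stage problem with recovery cost at most $D$, where $D\ge1$, there is a single policy such that, for every $k\ge0$ and every true model satisfying (1),
$$\mathcal L\le21\sqrt{DT}+49(kD)^{2/3}T. \tag{10}$$

*Proof:* The claim is trivial if $T<144D$ or $kD>1/125$. Otherwise, for $k>0$, combine Lemma 5 with (9) and use $2D\le\sqrt{DT}$. The case $k=0$ follows by letting $k$ decrease to zero. ∎

Some estimated models have a recovery cost that grows with the horizon. It is enough, however, to measure this cost over about $1/k$ stages. The appropriate discount factor is $\alpha(1-k)$, which also governs the error recursion of [1].

*Corollary 1:* Let $0<k<1$. If $D\ge1$ bounds the recovery cost of the estimated model at discount factor $\alpha(1-k)$, then both conclusions of Theorem 1 hold at discount factor $\alpha$, with $40$ in place of $25$.

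*Proof:* Modify the estimated model as follows. At each stage, independently with probability $k$, replace the observation by a new symbol $\dagger$ and draw the next state from a fixed distribution. The time of the first $\dagger$ is independent of the policy, and the optimal value after it is independent of the earlier history. The optimal value of the modified model at $(t,b)$ is therefore the estimated value at discount factor $\alpha(1-k)$, plus a term independent of $b$. Its recovery cost is at most $D$. Apply Theorem 1 to this model with error $2k$, noting that $25\cdot2^{2/3}<40$. ∎

For a finite stationary model, the normalized discounted values and the normalized finite horizon values converge to a common limit [14], which we denote by $J(\mathbb P)$. Let $\Delta_k$ be the recovery cost of a stationary estimated model with infinite horizon and discount factor $1-k$. Let $\omega(k)$ be the supremum of $|J(\mathbb P)-J(\mathbb P')|$ over stationary models that are each within total variation distance $k$ of the estimate. We allow these models to use an observation that the estimate never produces.

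*Corollary 2:* For every finite stationary estimated model with observed rewards and every $0<k<1$,
$$k\Delta_k\le\omega(k)\le40\big(k\max\{1,\Delta_k\}\big)^{2/3}. \tag{11}$$
In particular, $\omega(k)\to0$ as $k\to0$ if and only if $k\Delta_k\to0$.

*Proof:* Let $U_\beta(b)$ be the estimated infinite horizon value at discount factor $\beta$. It is continuous at each $\beta<1$, uniformly in $b$. For the upper bound, multiply the bound of Corollary 1 by $1-\alpha$ and let $\alpha\to1$.

For the lower bound, consider the modified model in that proof, with restart distribution $b'$. With $\beta=\alpha(1-k)$, its value function is $U_\beta(\cdot)+c$, where
$$c=\frac{\alpha k}{1-\beta}\big(U_\beta(b')+c\big).$$
Thus $c=\alpha kU_\beta(b')/(1-\alpha)$, and the long-run value is $kU_{1-k}(b')$. Choose $b'$ first to maximize and then to minimize $U_{1-k}$. ∎

## IV. TIGHT EXAMPLE

We use one family of undiscounted models, with positive integers $d,\ell$ and a parameter $0<\gamma\le1/2$. The hidden state consists of the condition of a machine, good or bad, and a payout bit. There are two actions, and the controller observes only rewards.

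The horizon is divided into $M=\lfloor T/(2\ell d)\rfloor$ blocks of $2\ell d$ stages. Leftover stages pay $1/2$. The machine is made good at the start of each block, which then has two phases.

1. The *waiting phase* has $\ell d$ stages, each paying $1/2$. In the estimated model, neither action changes the machine.
2. The *production phase* has $\ell$ rounds of $d$ stages. At the first stage of a round, the controller produces or repairs. Producing sets the payout bit to one with probability $1/2$ if the machine is good, and $1/2-\gamma$ if it is bad. Repairing sets the bit to zero and makes the machine good. Each stage of the round pays the bit.

Outside a round already in progress, no stage has expected reward above $1/2$. Hence $v_t\le(T-t)/2+d/2$. Repairing in the next round and producing thereafter shows that $w_t\ge(T-t)/2-d$. The recovery cost is therefore at most $D=2d$.

In a true model, one action at each waiting stage makes the machine bad with probability $k$. The other action is safe, and all other probabilities are unchanged. Every such model has error at most $k$ at each stage, and optimal value $T/2$.

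Choose the safe actions independently and uniformly. The average value of a policy is then its value $\bar V^\pi$ in the model $\bar{\mathbb P}$ where both actions cause failure with probability $k/2$. Consequently, the loss is at least $T/2-\bar V^\pi$ in some true model.

*Lemma 6:* Suppose that $M\ge1$, $k\ell d\le1$, and $\gamma=1/(4\sqrt\ell)$. Let $f$ be the expected fraction of blocks in which $\pi$ repairs under $\bar{\mathbb P}$. Then $T/2-\bar V^\pi\ge Mdf/2$. If $f\le1/4$, then also
$$T/2-\bar V^\pi\ge Md\cdot\frac{kd\,\ell^{3/2}}{80}. \tag{12}$$

*Proof:* Relative to $1/2$ per stage, each repair costs $d/2$, and each round of production with a bad machine costs $\gamma d$ in expectation. The first claim follows.

At the start of a production phase, the machine is bad with probability
$$p=1-(1-k/2)^{\ell d}\in[k\ell d/4,\ k\ell d/2],$$
independently of the observed history. Condition on this history and on the randomization of $\pi$. Let $W$ be the likelihood ratio of the observations in the phase, for a bad initial machine against a good one. It is a product of at most $\ell$ factors, each with conditional second moment at most $1+4\gamma^2$ for a good machine. Thus
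$$\mathbb E_{\rm good}(W-1)^2\le(1+4\gamma^2)^\ell-1\le1/3. \tag{13}$$
By the Cauchy–Schwarz inequality, the two laws are within total variation distance $0.3$.

Let $a_j$ and $a_j'$ be the conditional probabilities of no repair in block $j$, for a good and a bad initial machine. Then $a_j'\ge a_j-0.3$. Since $p\le1/2$, the average of $\mathbb Ea_j$ over blocks is at least $1-2f\ge1/2$. The average of $\mathbb Ea_j'$ is therefore at least $1/5$. The expected number of rounds of production with a bad machine is at least $Mp\ell/5$. Multiplying by $\gamma d$ gives (12). ∎

*Theorem 3:* Let $D$ be a positive even integer, $0<kD\le1/4$, and $T\ge2D(kD)^{-2/3}$. There is an undiscounted estimated model with four states, two actions, and recovery cost at most $D$, for which every policy has
$$\mathcal L\ge(kD)^{2/3}T/640$$
in some nonstationary true model with error at most $k$ at each stage.

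*Proof:* Take $d=D/2$, $\ell=\lceil(kd)^{-2/3}\rceil$, and $\gamma=1/(4\sqrt\ell)$. Since $kd\le1/8$,
$$\ell\le\tfrac54(kd)^{-2/3}\le2(kD)^{-2/3}.$$
It follows that $k\ell d\le1$ and $M\ge1$, so $M\ge T/(4\ell d)$. Also $kd\,\ell^{3/2}\ge1$. Whether or not $f\le1/4$, Lemma 6 gives a loss of at least $Md/80\ge T/(320\ell)$. ∎

In this range, (8) is at most $27(kD)^{2/3}T$, so the two bounds agree up to a constant factor. We next show that the first term of (10) is also necessary.

*Theorem 4:* For every $A>0$ there is $c>0$ with the following property. For every positive even $D$ and arbitrarily large $T$, there is an undiscounted estimated model with recovery cost at most $D$, for which every policy has
$$\mathcal L\ge c\sqrt{DT}+A(kD)^{2/3}T$$
for some $k\ge0$ and some true model with error at most $k$ at each stage.

*Proof:* Choose an integer $m$ with $\sqrt m/80\ge4Am^{1/3}+1$. For any $M\ge1$, take $d=D/2$, $\ell=mM$, $\gamma=1/(4\sqrt\ell)$, and $T=2\ell dM$. Let $c=1/(40\sqrt m)$, so that $c\sqrt{DT}=Md/20$.

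If the policy repairs in an expected fraction of at least $1/10$ of the blocks under $\hat{\mathbb P}$, its loss with $k=0$ is at least $Md/20$.

Otherwise take $k=1/(\ell d\sqrt M)$, so that $p\le1/(2\sqrt M)$. The likelihood ratio of one block under $\bar{\mathbb P}$ against $\hat{\mathbb P}$ is $1+p(W-1)$. By (13), the likelihood ratio of the entire observed history has second moment at most $(1+p^2/3)^M\le e^{1/12}$. The two laws are within total variation distance $0.15$, and hence $f\le1/4$. By (12), the loss in some true model is at least $Md\sqrt m/80$. Since $(kD)^{2/3}T\le4m^{1/3}Md$, the choice of $m$ gives the claim. ∎

The same family explains three other features of the results.

*Conventional dynamic programming can fail.* For $T\ge2$ and $0<k\le1$, take $d=1$, $\gamma=1/4$, and $\ell=\min\{\lfloor T/2\rfloor,\lfloor1/k\rfloor\}$. Every history that can be observed has positive estimated probability. The estimated machine never fails, so a policy that is optimal for the estimate never repairs. Its loss in some true model is at least
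$$Mp\ell/4\ge k\ell T/64\ge\min\{kT^2,T\}/192 .$$
This is the order of the general bound in [1], although $D=2$.

*Rewards must be observed.* Suppose that the controller sees nothing and $kD\le1/4$. Take $\gamma=1/2$ and $\ell=\lceil(kd)^{-1/2}\rceil$. The recovery bound and the optimal value are unchanged, and now $a_j'=a_j$. The proof of Lemma 6 gives a loss of at least $Md\min\{1/8,\,p\ell/4\}\ge Md/16$. For $T\ge2\ell d$, this has order $\sqrt{kD}\,T$.

*The exponent in (11) is optimal uniformly over models.* In Theorem 3, add the position within the block to the state, and report it in each observation. Then $\hat{\mathbb P}$ and $\bar{\mathbb P}$ are stationary, and the same recovery argument gives $\Delta_k\le D$. Letting $T\to\infty$ in that proof gives $J(\hat{\mathbb P})-J(\bar{\mathbb P})\ge(kD)^{2/3}/640$.

## V. CONCLUSIONS

With hidden states and observed rewards, the best worst-case loss per stage has order $(kD)^{2/3}$ for small $kD$ and long horizons. It is attained by policies precomputed from the estimated model, together with a running sum of rewards. Not knowing $k$ adds order $\sqrt{DT}$ to the total loss.

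Our constants are not tight, and the lower bounds on loss concern undiscounted problems with nonstationary errors. The estimated model in Theorem 3 also depends on $k$. We have not determined which rates a single fixed finite stationary model can exhibit as $k\to0$.

## APPENDIX

*Proof of Lemma 5:* The assumption $T\ge144D$ gives $144D\le z_0\le T$. Since $|z|\le T$, we have $z_0\le y\le\sqrt2\,T$. By (7),
$$B\ge10D,\qquad B^2\le Dz_0,\qquad |Z|\le1.1B\le y/10. \tag{14}$$

Let $\Phi(z)=(z^2+z_0^2)^{3/4}=y^{3/2}$. Differentiation gives $|\Phi'(z)|\le\frac32\sqrt y$, and $\Phi''\le\frac32z_0^{-1/2}$ everywhere. By Taylor's theorem and (14),
$$\Phi(z+Z)-\Phi(z)\le\Phi'(z)Z+\tfrac34z_0^{-1/2}Z^2\le\Phi'(z)Z+D\sqrt y .$$
Condition on the complete past at the start of the epoch. Lemma 4 gives $|\mathbb EZ|\le\mathbb EC$ and $D\le\mathbb EC$. Using (6) and (7),
$$\begin{aligned}\mathbb E[\Phi(z+Z)-\Phi(z)]&\le\tfrac52\sqrt y\;\mathbb EC\\&\le\mathbb E\Big[6D\sqrt T\,I+\frac{5\lambda}{36T}\Phi(z)+120D\sqrt T\,K\Big].\end{aligned} \tag{15}$$

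To absorb the middle term, consider $\Psi=(2-t/T)\Phi(z)$ at epoch boundaries. Its change over an epoch is
$$(2-t/T)\big(\Phi(z+Z)-\Phi(z)\big)-\frac\lambda T\,\Phi(z+Z).$$
The quantity $y$ is 1-Lipschitz in $z$, so (14) gives $\Phi(z+Z)\ge0.9^{3/2}\Phi(z)$. Since $0.9^{3/2}>10/36$, inequality (15) shows that the expected change in $\Psi$ is at most
$$D\sqrt T\;\mathbb E[12I+240K].$$

The final surplus is $z_{\rm end}=\sum_{t<T}R_t-u_0$. Summing over epochs, and using (1) and $z_0^{3/2}\ge144D\sqrt T$, we obtain
$$\mathbb E\Phi(z_{\rm end})\le2z_0^{3/2}+12D\sqrt T+240kDT^{3/2}\le2.1z_0^{3/2}+240kDT^{3/2}.$$
Since $|z|\le\Phi(z)^{2/3}$, concavity and subadditivity of the power $2/3$ give
$$\mathbb E|z_{\rm end}|\le2.1^{2/3}z_0+240^{2/3}(kD)^{2/3}T\le20\sqrt{DT}+39(kD)^{2/3}T.\qquad∎$$
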